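# Long-Horizon Inventory Control with Period-by-Period CVaR Constraints: A Logarithmic Limit on Risk Reduction and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multi-period model of Zhang, Xu and Wu, which minimizes expected cost while bounding, period by period, the expected conditional CVaR of the remaining cost. We allow orders to adapt to the history. Demands are i.i.d., ordering costs are linear, delivery is immediate, and the one-period loss is bounded and nondegenerate. Suppose that the constraints apply until $N$ of the $T$ periods remain, where $N\to\infty$ and $N\le T^\gamma$ for some $\gamma<1$. We prove that the largest amount by which a policy can lower all these risks below their risk-neutral values is asymptotic to $a/\log(T/N)$, with an explicit constant $a$. For reductions of this order that vary continuously in logarithmic time, a scalar Riccati equation gives the asymptotic optimal cost, which an explicit feedback rule approaches. If the equation blows up inside the horizon, the model is infeasible. When the constraints stop at a fixed fraction of the horizon, reductions of constant size are possible, and we find their limiting cost under a Slater-type condition.

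**Keywords:** Inventory control; Conditional Value at Risk constraints; Adaptive policies; Time consistency; Riccati equation

## 1 Introduction

A retailer whose risk is reviewed regularly must keep the cost still to come within a limit at each review. Zhang, Xu and Wu [15, model (3.19)] express this by one constraint per period, on the expected conditional CVaR of the remaining cost. They fix all orders in advance and take all limits equal, so that only the first constraint matters. They leave open the dynamic treatment of the model, and note that their method may be ineffective over long horizons. In this paper we let orders adapt and limits vary. We ask which limits can be met over a long horizon, at what cost, and by which policy.

We first review related work. A single CVaR of total cost can be optimized by adding the accumulated cost to the state (Bäuerle and Ott [3]). Chávez and Li [4] give sample complexity bounds for this approach, and Hu, Pesenti and Shi [7] treat one terminal CVaR constraint in portfolio choice. With a constraint in each period, the same device needs one additional state variable per constraint. Nested risk measures [1, 10] and stagewise constraints on the state [11] admit dynamic programming, but they control different quantities. The underlying difficulty is that CVaR is not time consistent [12]: protection bought for a late review is a cost to every earlier one.

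A second line of work concerns the effect of risk aversion in large problems. Chen, Sim, Simchi-Levi and Sun [5] observe numerically that inventory policies are fairly insensitive to small changes in risk aversion. Choi, Ruszczyński and Zhao [6] show that the risk-neutral order is asymptotically optimal for a static newsvendor with many independent products, and they approximate the correction. Arlotto and Steele [2] prove a central limit theorem for the cost of the mean-optimal inventory policy. Yu, Yu and Xu [14] evaluate the risk of a fixed policy by an Edgeworth expansion. These are the closest asymptotic results known to us, and each concerns a single total cost.

Our contributions, under Assumption 2.1 and the conditions in the abstract, are the following.

- The reduction in risk that can be sustained over all reviews tends to zero. We find its exact rate $a/\log(T/N)$ over all history-dependent policies.
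- We find the optimal cost of a profile of such reductions. A constant reduction $\rho/\log(T/N)$ with $0<\rho<a$ costs asymptotically $\rho^2/((a-\rho)\log(T/N))$.
- We find the limiting optimal cost when the reviews stop at a fixed fraction of the horizon.

Several tools are borrowed. Trading mean against variance near the risk-neutral order underlies [6], and feedback control of the variance of a random walk is used in coding theory [13]. Identity (4.1) is a performance difference identity in the sense of [8]. We also use Lindeberg's replacement method and the classical splitting of a nonsingular distribution.

Section 2 treats one period. Section 3 states the multi-period results, and Section 4 proves them. Section 5 evaluates the constants in examples.

## 2 The single period case

### 2.1 Introduction to the one-period loss

A retailer stocks one or several products at levels $z$ in a compact box $\mathcal Z$. A bounded nonnegative demand vector $\xi$ is then realized, and the loss is $\ell(z,\xi)$. Put $m(z)=E\,\ell(z,\xi)$ and $v(z)=\operatorname{Var}\ell(z,\xi)$.

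**Assumption 2.1**

(i) *The loss $\ell$ is bounded, and Lipschitz in $z$ uniformly in $\xi$. Each component of $\xi$ is positive almost surely.*

(ii) *The function $m$ has a unique minimizer $S$, which is interior to $\mathcal Z$, and $m(S+\delta)=m(S)+\frac12\delta^\top H\delta+o(|\delta|^2)$ with $H$ positive definite. The function $v$ is differentiable at $S$, with gradient $b\ne0$.*

(iii) *The law of $\ell(S,\xi)$ has a nonzero absolutely continuous component.*

The inventory data enter our limits only through
$$\kappa:=\frac{b^\top H^{-1}b}{8\,v(S)}. \tag{2.1}$$
This constant is an amount of money, and our theorems do not depend on the money unit. In Sections 2.2 and 4 we choose the unit so that $v(S)=1$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the horizon, the period or the policy.

### 2.2 Trading mean against variance

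For $S+\delta\in\mathcal Z$, define
$$\Delta(\delta)=m(S+\delta)-m(S),\qquad \varepsilon(\delta)=E\big(\ell(S+\delta,\xi)-m(S)\big)^2-1 .$$

**Proposition 2.1**

(i) *$c|\delta|^2\le\Delta(\delta)\le C|\delta|^2$ and $|\varepsilon(\delta)|\le C|\delta|$.*

(ii) *If $\delta=-\frac\theta2H^{-1}b$ and $\theta\to0$, then $\Delta(\delta)=\kappa\theta^2+o(\theta^2)$ and $\varepsilon(\delta)=-4\kappa\theta+o(\theta)$.*

(iii) *If $\omega\to0$, $0\le\theta\le C\omega$ and $0\le\theta'=o(\omega)$, then*
$$\inf_\delta\big\{\Delta(\delta)+\tfrac12\theta\varepsilon(\delta)-\theta'|\delta|\big\}\ge-\kappa\theta^2-o(\omega^2).$$

**Proof.** Part (i) follows from Assumption 2.1 and compactness. Since $\varepsilon(\delta)=b^\top\delta+o(|\delta|)$, substitution gives (ii). In (iii), the expression is nonnegative unless $|\delta|\le C\omega$. In that range it equals $\frac12\delta^\top H\delta+\frac12\theta b^\top\delta+o(\omega^2)$, and the quadratic has minimum $-\kappa\theta^2$. ■

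## 3 The multi-period case

### 3.1 Introduction to an adaptive model

The periods are $t=0,\dots,T-1$, and $n_t=T-t$ periods remain at the start of period $t$. The demands $\xi_t$ are independent copies of $\xi$. The information at that time is $\mathcal F_t$. The demand $\xi_t$ is independent of $\mathcal F_t$ and is $\mathcal F_{t+1}$-measurable. A policy $\pi$ chooses an $\mathcal F_t$-measurable level $z_t\in\mathcal Z$, so randomization is allowed. We write $E_t$ for expectation given $\mathcal F_t$.

Our results cover two models.

In the *carry-over model*, the inventory evolves by $y_{t+1}=z_t-\xi_t$, shortages are backlogged, $y_0\le S$, and $z_t\ge y_t$ is required. Period $t$ costs $c_o^\top(z_t-y_t)+f(z_t,\xi_t)$, where $f$ is the holding and backlog cost. Final inventory is settled at the purchase price $c_o$. With $\ell(z,\xi)=c_o^\top\xi+f(z,\xi)$, the cost from period $t$ onward is
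$$J_t=-c_o^\top y_t+\sum_{i=t}^{T-1}\ell(z_i,\xi_i). \tag{3.1}$$

In the *perishable model*, the newsvendor problem is repeated. There is no constraint $z_t\ge y_t$, and (3.1) holds with $c_o=0$.

Fix $\beta\in(0,1)$. For bounded $X$,
$$\mathrm{CVaR}_\beta(X\mid\mathcal F_t)=\min_\alpha\Big\{\alpha+\frac{E_t(X-\alpha)_+}{1-\beta}\Big\},$$
and the conditional $\beta$-quantile is a minimizer [9]. As in [15], the risk at review $t$ is
$$r_t(\pi)=E\big[\mathrm{CVaR}_\beta(J_t\mid\mathcal F_t)\big].$$

The base-stock policy $z_t\equiv S$ minimizes $EJ_0$. Denote its risks by $r_t^\circ$, and let $p(\pi)$ be the expected cost of $\pi$ in excess of this minimum. Writing the limit at review $t$ as $r_t^\circ-d_t$, we obtain the model
$$p_T:=\inf\big\{p(\pi):\ r_t(\pi)\le r_t^\circ-d_t\ \text{ for all }t\in\mathcal T\big\}. \tag{3.2}$$
We set $p_T=\infty$ if it is infeasible.

Below, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\zeta=\Phi^{-1}(\beta)$, $\mu_\beta=\phi(\zeta)/(1-\beta)$, and $W$ is a standard Brownian motion.

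### 3.2 A minimal cost model with constraints until near the end

Let $N=N_T$ be integers with $N\to\infty$ and $N\le T^\gamma$ for a fixed $\gamma<1$. The growth of $N$ may be arbitrarily slow. For a continuous function $\rho:[0,1]\to\mathbb R$, put
$$\Lambda=\log\frac TN,\qquad u_t=\frac1\Lambda\log\frac T{n_t},\qquad \mathcal T=\{0,\dots,T-N\},\qquad d_t=\frac{\rho(u_t)}\Lambda . \tag{3.3}$$
Thus $u_t$ is logarithmic time, running from $0$ to $1$ over the reviews. Define
$$a:=\frac{8\kappa}{\pi(1-\beta)^2}\int_0^1\exp\Big(-\frac{\zeta^2}{1+r}\Big)\frac{\log(1/r)}{\sqrt{1-r^2}}\,dr, \tag{3.4}$$
and solve backward from $u=1$ the Riccati equation
$$-R'(u)=\frac{(\rho(u)+R(u))_+^2}{a},\qquad R(1)=0. \tag{3.5}$$
Either $R$ is finite on $[0,1]$, or $R(u)\to\infty$ as $u\downarrow u_*$ for some $u_*\in[0,1)$.

**Theorem 3.1** *Let Assumption 2.1 hold, and consider (3.2) with the data (3.3), in either model.*

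(i) *If $R$ is finite on $[0,1]$, then (3.2) is feasible for all large $T$, and $\Lambda p_T\to R(0)$. With suitable parameters, the feedback rule (4.12) is feasible for large $T$ and comes arbitrarily close to this limit.*

(ii) *If $R$ blows up at $u_*$, then $\Lambda p_T\to\infty$. If $u_*>0$, then (3.2) is infeasible for all large $T$.*

**Corollary 3.1** *Under the same conditions,*
$$\sup_\pi\ \min_{0\le t\le T-N}\big(r_t^\circ-r_t(\pi)\big)=\frac{a+o(1)}{\log(T/N)}.$$
*For constant $\rho\in(0,a)$, we have $\Lambda p_T\to\rho^2/(a-\rho)$.*

**Proof.** For constant $\rho>0$, the solution of (3.5) satisfies $\rho+R(u)=\big(1/\rho-(1-u)/a\big)^{-1}$. It is finite on $[0,1]$ if $\rho<a$, and it blows up at $1-a/\rho>0$ if $\rho>a$. ■

Taking $N=\lceil\log T\rceil$ shows that no policy, whatever its cost, lowers the risk in all $T$ periods by more than $(a+o(1))/\log T$.

**Remark 3.1** The proof gives (3.5) the following meaning. The quantity $R(u)/\Lambda$ is the expected cost of all risk control after time $u$. The review at $u$ counts that cost in full, so it needs gross protection $(\rho+R)_+/\Lambda$. Protection has a quadratic cost, which is in turn charged to all earlier reviews.

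The proof also measures the value of adapting.

**Proposition 3.1** *In the perishable model with all orders fixed in advance, the conclusions of Theorem 3.1 on feasibility and cost hold with $a$ replaced by $a_0=16\kappa\mu_\beta^2$. Moreover, $a_0<a$.*

### 3.3 A minimal cost model with constraints on part of the horizon

Now fix $\bar s\in(0,1)$ and a continuous function $\varrho$ on $[0,\bar s]$. Take
$$\mathcal T=\{t:0\le t\le\bar sT\},\qquad d_t=\varrho(t/T). \tag{3.6}$$
For $s\le t<1$, put
$$Z^s_t=\frac{W_t-W_s-\zeta\sqrt{1-s}}{\sqrt{1-t}},\qquad U^s_t=\frac{\Phi(Z^s_t)}{1-\beta},\qquad V^s_t=\frac{\phi(Z^s_t)}{(1-\beta)\sqrt{1-t}},$$
and put $U^s_t=V^s_t=0$ for $t<s$. For a finitely supported measure $\lambda\ge0$ on $[0,\bar s]$, define
$$\mathsf A_t=1+\int U_t^s\,\lambda(ds),\qquad \mathsf B_t=\int V_t^s\,\lambda(ds),\qquad \mathcal H(\lambda)=\kappa E\int_0^1\frac{\mathsf B_t^2}{\mathsf A_t}\,dt .$$
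Let $\mathcal D(\varrho)=\sup_\lambda\{\int\varrho\,d\lambda-\mathcal H(\lambda)\}$.

**Theorem 3.2** *Let Assumption 2.1 hold, and consider (3.2) with the data (3.6), in either model. Then $\liminf p_T\ge\mathcal D(\varrho)$. If $\mathcal D(\varrho+\eta)<\infty$ for some constant $\eta>0$, then $p_T\to\mathcal D(\varrho)$.*

The last condition holds whenever $\max\varrho<\kappa\mu_\beta^2\sqrt{1-\bar s}$, so reductions of constant size are possible here. To see this, note that $EU_t^s=1$ and $EV_t^s=\mu_\beta/\sqrt{1-s}$ for $t\ge s$. The inequality $\mathsf B^2/\mathsf A\ge2\mu_\beta\mathsf B-\mu_\beta^2\mathsf A$ then gives $\mathcal H(\lambda)\ge\kappa\mu_\beta^2(\sqrt{1-\bar s}\,|\lambda|-1)$, where $|\lambda|$ is the total mass.

## 4 Perturbation method

Throughout this section,
$$\delta_i=z_i-S,\qquad \delta_{-1}=0,\qquad \Delta_i=\Delta(\delta_i),\qquad X_t=\sum_{i<t}\big(\ell(z_i,\xi_i)-m(S)\big).$$
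The process $X$ is a submartingale with bounded increments, and $p(\pi)=E\sum_i\Delta_i$.

### 4.1 Comparison with the base-stock policy

Let $\Sigma_n$ be a sum of $n$ independent copies of $\ell(S,\xi)-m(S)$, and let $q_n$ be its $\beta$-quantile. Then $q_n/\sqrt n\to\zeta$. Define
$$G_n(x)=\frac{E(x+\Sigma_n)_+}{1-\beta},\qquad D_n(x,\delta)=E\,G_{n-1}\big(x+\ell(S+\delta,\xi)-m(S)\big)-G_n(x).$$
Note that $\mathrm{CVaR}_\beta(\Sigma_n)=q_n+G_n(-q_n)=O(\sqrt n)$ and $|D_n|\le C|\delta|$.

**Lemma 4.1** *There are $n_*,c_*>0$ and, for $n>n_*$, nondecreasing functions $U_n:\mathbb R\to[0,(1-\beta)^{-1}]$ with the following properties. Write $V_n=U_n'$ and $e_n(x)=\exp(-c_*x^2/n)$.*

(i) *Uniformly in $x$, $U_n(\sqrt n\,x)\to\Phi(x)/(1-\beta)$ and $\sqrt n\,V_n(\sqrt n\,x)\to\phi(x)/(1-\beta)$. Also $V_n\le Ce_n/\sqrt n$ and $|G_{n-1}'-U_n|\le Ce^{-cn}$.*

(ii) *$D_n(x,\delta)=U_n(x)\Delta(\delta)+\frac12V_n(x)\varepsilon(\delta)+O(|\delta|e_n(x)/n)$.*

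(iii) *$D_n(x,\delta)\ge\frac12U_n(x)\Delta(\delta)-Ce_n(x)/n$. This also holds for $1\le n\le n_*$, with $U_n=0$.*

**Proof.** By Assumption 2.1(iii), the law of $\Sigma_2$ dominates a nonzero measure with continuous density, and hence a positive multiple of a uniform law. Represent each consecutive pair of summands as a mixture with this uniform component. There is then an event of probability at least $1-Ce^{-cn}$, given which $\Sigma_{n-1}$ is a sum of $\lfloor cn\rfloor$ independent uniform variables and one further independent variable.

Let $(1-\beta)U_n(x)$ be the probability of $\Sigma_{n-1}>-x$ given this event. Then $|G'_{n-1}-U_n|\le Ce^{-cn}$, and the difference vanishes for $|x|\ge Cn$. Fourier inversion for the uniform sum gives $|U_n^{(j)}|\le Cn^{-j/2}$ for $j\le3$ and large $n$.

We use Landau's inequality $\|F'\|^2\le4\|F\|\,\|F''\|$, which holds for supremum norms on a half-line. For $x\le0$, Hoeffding's inequality gives $U_n(x)\le Ce^{-cx^2/n}$. Apply Landau's inequality on $(-\infty,x]$ to $U_n$, then to $V_n$, and then to $U_n$ again. For small $c_*$, this gives
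$$V_n\le Ce_n/\sqrt n,\qquad |V_n'|\le Ce_n/n,\qquad V_n^2\le CU_ne_n/n .$$
For $x\ge0$, the first two bounds follow in the same way from $(1-\beta)^{-1}-U_n$, and the third follows from $U_n(x)\ge c$. The first limit in (i) is the central limit theorem. Landau's inequality, applied to the difference from that limit, gives the second.

For (ii), write $D_n=E[G_{n-1}(x+Y^\delta)-G_{n-1}(x+Y^0)]$, where $Y^\delta=\ell(S+\delta,\xi)-m(S)$. After decreasing $c_*$, the function
$$w\mapsto G_{n-1}(x+w)-U_n(x)w-\tfrac12V_n(x)w^2$$
has Lipschitz constant $O(e_n(x)/n)$ on bounded sets. Since $|Y^\delta-Y^0|\le C|\delta|$, part (ii) follows.

Proposition 2.1(i) and $V_n^2\le CU_ne_n/n$ give $U_n\Delta+V_n\varepsilon\ge-Ce_n/n$. This proves (iii) for $n>n_*$. For $n\le n_*$, $D_n$ is bounded. It is also nonnegative for large $|x|$, where $G_{n-1}$ is affine and nondecreasing. ■

For any bounded $\mathcal F_t$-measurable $\alpha$, telescoping gives
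$$\alpha+\frac{E_t(X_T-X_t-\alpha)_+}{1-\beta}=\alpha+G_{n_t}(-\alpha)+E_t\sum_{i\ge t}D_{n_i}(X_i-X_t-\alpha,\delta_i). \tag{4.1}$$
Let $\alpha_t$ be the conditional $\beta$-quantile of $X_T-X_t$, and put
$$g_t=\mathrm{CVaR}_\beta(X_T-X_t\mid\mathcal F_t)-\mathrm{CVaR}_\beta(\Sigma_{n_t}).$$
Taking $\alpha=\alpha_t$ and $\alpha=q_{n_t}$ in (4.1), we get
$$E_t\sum_{i\ge t}D_{n_i}(X_i-X_t-\alpha_t,\delta_i)\ \le\ g_t\ \le\ E_t\sum_{i\ge t}D_{n_i}(X_i-X_t-q_{n_t},\delta_i). \tag{4.2}$$
By (3.1),
$$r_t(\pi)-r_t^\circ=Eg_t-c_o^\top E\delta_{t-1}. \tag{4.3}$$
In particular, every feasible policy in either theorem has $Eg_t\le C$ for $t\in\mathcal T$.

The accuracy of the normal approximation is governed by
$$h_t:=n_t^{-1/2}\Big(1+E\sum_{i\ge t}\Delta_i\Big).$$

**Lemma 4.2** *Let $t\le i<T$, and let $n=n_t$ be large.*

(i) *If the first three derivatives of $\psi$ are bounded by $L$, then*
$$E\big|E_t\psi\big((X_i-X_t)/\sqrt n\big)-E\psi(W_{(i-t)/n})\big|\le CLh_t .$$
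*Consequently, increments over finitely many disjoint intervals, each normalized in this way, are asymptotically independent and normal if $h_t\to0$ at their left endpoints.*

(ii) *If $Eg_t\le C$, then $P(|\alpha_t-q_n|>n^{3/8})\le Cn^{-1/8}$.*

(iii) *For $\alpha=q_n$, and also for $\alpha=\alpha_t$ if $Eg_t\le C$,*
$$E\,e_{n_i}(X_i-X_t-\alpha)\le C(n_i/n)^{1/2}+Ch_t^{1/4}.$$

**Proof.** (i) Replace the increments by independent standard normal variables, starting with the last. By Taylor's formula, the total error is at most
$$CL\sum_{j\ge t}E\big(\Delta_j/\sqrt n+|\varepsilon(\delta_j)|/n+n^{-3/2}\big).$$
This is $O(Lh_t)$, by $|\varepsilon|\le C\sqrt\Delta$ and the Cauchy–Schwarz inequality. For the consequence, apply the bound to complex exponentials, starting with the last interval.

(ii) By (4.1) and Lemma 4.1(iii), the nonnegative variable $\alpha_t+G_n(-\alpha_t)-\mathrm{CVaR}_\beta(\Sigma_n)$ has mean $O(\log n)$. The convex function $\alpha+G_n(-\alpha)$ is minimized at $q_n$. By Lemma 4.1(i), its slope increases at rate at least $c/\sqrt n$ on $|\alpha-q_n|\le\sqrt n$, up to an exponentially small error. Hence the variable exceeds $cn^{1/4}$ when $|\alpha_t-q_n|>n^{3/8}$. Apply Markov's inequality.

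(iii) The bound is trivial if $n_i\ge n/2$. Otherwise, apply (i) to an indicator smoothed over width $h_t^{1/4}$. For every $w\ge0$, we obtain
$$P(|X_i-X_t-q_n|\le w)\le Cw/\sqrt n+Ch_t^{1/4}.$$
By (ii) and $h_t\ge n^{-1/2}$, the same holds with $\alpha_t$ in place of $q_n$. Integrate over the level sets of $e_{n_i}$. ■

A CVaR constraint does not penalize waste on favorable histories. The next lemma shows that frequent reviews nevertheless keep every feasible policy within reach of the normal approximation.

**Lemma 4.3** *Fix $\eta>0$. For large $T$, every policy that is feasible for (3.2)–(3.3) satisfies $h_t\le CT^{-c}$ whenever $u_t\le1-\eta$.*

**Proof.** Let $n=n_t\ge N$, and let $I$ be the set of periods in $[t,t+n^{3/4}]$.

On $\{g_t\le\sqrt n\}$ we have $\alpha_t\le C\sqrt n$, because a quantile is at most the corresponding CVaR. By Azuma's inequality, $X_i-X_t\ge-\sqrt n$ throughout $I$, except with conditional probability $O(e^{-cn^{1/4}})$. Off this exceptional event, $U_{n_i}(X_i-X_t-\alpha_t)\ge c$ for $i\in I$. Hence (4.2) and Lemma 4.1(iii) give
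$$E_t\sum_{i\in I}\Delta_i\le C(g_t+C\log n).$$
On $\{g_t>\sqrt n\}$ the same bound holds, because $E_t\sum_{i\ge t}\Delta_i=E_t(X_T-X_t)\le C\sqrt n+g_t$.

Thus $E\sum_{i\in I}\Delta_i\le C\log n$. The periods from $t$ to $T-N$ are covered by $O(n^{1/4})$ successive windows of this kind. The last $N$ periods contribute at most $C\sqrt N+Eg_{T-N}$. Therefore
$$h_t\le Cn^{-1/4}\log n+C\sqrt{N/n}.$$
Finally, $u_t\le1-\eta$ implies $n\ge NT^{\eta(1-\gamma)}$. ■

### 4.2 Feedback rules and the Lagrangian

Given adapted variables $\theta_i\ge0$, the associated *feedback rule* aims at the level
$$S-\tfrac12\theta_iH^{-1}b. \tag{4.4}$$
In the carry-over model it uses the componentwise maximum of this level and $y_i$.

**Lemma 4.4** *Suppose that $\theta_i\le\omega/\sqrt{n_i}$ for $i<\tau$ and $\theta_i=0$ for $i\ge\tau$. Here $\tau$ and $\omega$ are deterministic, $n_\tau\to\infty$, and $\omega(1+\log(T/n_\tau))\le C$. Then $h_t\le C/\sqrt{n_t}$ and*
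$$p(\pi)=\kappa\sum_iE\theta_i^2+o(\omega).$$
*Moreover, uniformly in $t<\tau$, with $x_{t,i}=X_i-X_t-q_{n_t}$,*
$$r_t(\pi)-r_t^\circ\le\kappa\sum_{i=t}^{\tau-1}E\big[\theta_i^2U_{n_i}(x_{t,i})-2\theta_iV_{n_i}(x_{t,i})\big]+o(\omega). \tag{4.5}$$

**Proof.** Put $\omega_i=\omega/\sqrt{\max(n_i,n_\tau)}$. This sequence is nondecreasing and tends to zero uniformly. Since $y_i\le z_{i-1}$, induction gives $|\delta_i|\le C\omega_i$.

For $i\ge1$, the target is missed only if a component of $\xi_{i-1}$ is at most $C\omega_i$, which has probability $o(1)$ uniformly. For $i\ge\tau$, we have $\delta_i\ne0$ only if one product has had such small demands in every period since $\tau-1$. Hence $\sum_{i\ge\tau}E|\delta_i|\le C\omega_\tau=o(\omega)$. These periods, period $0$, and the last term of (4.3) therefore contribute $o(\omega)$. Also $E\sum_i\Delta_i\le C$, which bounds $h_t$.

For $1\le i<\tau$, Proposition 2.1 gives
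$$\|\Delta_i-\kappa\theta_i^2\|_{L^2}=o(\omega_i^2),\qquad \|\varepsilon(\delta_i)+4\kappa\theta_i\|_{L^2}=o(\omega_i),$$
uniformly in $i$. The formula for $p(\pi)$ follows. Now insert these estimates and Lemma 4.1(ii) into the upper bound in (4.2). By the Cauchy–Schwarz inequality and Lemma 4.2(iii), the error is at most
$$\sum_{i=t}^{\tau-1}\Big\{\frac{o(\omega^2)}{n_i}+\frac{o(\omega)}{n_i}\Big[\Big(\frac{n_i}{n_t}\Big)^{1/4}+n_t^{-1/16}\Big]+\frac{C\omega}{n_i^{3/2}}\Big\}=o(\omega).\qquad ■$$

For lower bounds, give weight $M_0\ge0$ to the expected cost and weight $\lambda_t\ge0$ to review $t$. With $\hat x_{t,i}=X_i-X_t-\alpha_t$, put
$$A_i=M_0+\sum_{t\le i}\lambda_tU_{n_i}(\hat x_{t,i}),\qquad B_i=\sum_{t\le i}\lambda_tV_{n_i}(\hat x_{t,i}),\qquad \Gamma_i=\sum_{t\le i}\lambda_te_{n_i}(\hat x_{t,i}).$$
By (4.2),
$$M_0\,p(\pi)+\sum_t\lambda_tEg_t\ge\sum_iEQ_i,\qquad Q_i:=M_0\Delta_i+\sum_{t\le i}\lambda_tD_{n_i}(\hat x_{t,i},\delta_i). \tag{4.6}$$
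Lemma 4.1(iii) always gives
$$Q_i\ge-C\Gamma_i/n_i. \tag{4.7}$$
As $n_i\to\infty$, we also have, uniformly on $\{A_i>0,\ \Gamma_i\le CA_i\}$,
$$Q_i\ge-\kappa\frac{B_i^2}{A_i}-o(1)\frac{\Gamma_i^2}{n_iA_i}. \tag{4.8}$$
Indeed, Lemma 4.1 gives $Q_i\ge A_i\Delta_i+\frac12B_i\varepsilon(\delta_i)-C|\delta_i|\Gamma_i/n_i$ and $B_i\le C\Gamma_i/\sqrt{n_i}$. Divide by $A_i$ and apply Proposition 2.1(iii) with $\omega=\Gamma_i/(A_i\sqrt{n_i})$.

The scaled limit of $B_i$ will be $\Xi=\Xi_\infty$, where
$$\Xi_K=\frac1{1-\beta}\int_1^K\phi\big(W_{s-1}-\zeta\sqrt s\big)\frac{ds}s .$$

**Lemma 4.5** *$E\,\Xi=2\mu_\beta$ and $4\kappa E\,\Xi^2=a$.*

**Proof.** The first claim follows from $E\phi(W_{s-1}-\zeta\sqrt s)=\phi(\zeta)/\sqrt s$.

For $s<s'$, the expected product of the two normal densities is the density, at $(\zeta\sqrt s,\zeta\sqrt{s'})$, of a centered normal pair with variances $s,s'$ and covariance $s-1$. It equals $F(r)/\sqrt{ss'}$, where
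$$r=\frac{s-1}{\sqrt{ss'}},\qquad F(r)=\frac{e^{-\zeta^2/(1+r)}}{2\pi\sqrt{1-r^2}}.$$
Changing variables from $s'$ to $r$ gives
$$(1-\beta)^2E\,\Xi^2=4\int_0^1F(r)\int_{1/(1-r)}^\infty\frac{ds}{s(s-1)}\,dr=4\int_0^1F(r)\log\frac1r\,dr.\qquad ■$$

### 4.3 Convergence analysis

We begin with the setting of Theorem 3.1. Consider any sequence of feasible policies with $T\to\infty$. Let $\lambda\ge0$ be bounded and piecewise continuous on $[0,1]$, and zero on $[1-2\eta,1]$ for some $\eta>0$. Put
$$M(u)=M_0+\int_0^u\lambda,\qquad \lambda_t=\frac{\lambda(u_t)}{\Lambda n_t}\quad(t\in\mathcal T),$$
with $\lambda_t=0$ otherwise. We allow two cases:

- **(A)** $M_0=1$.
- **(B)** $M_0=0$, and $\lambda(u)=2u$ on some interval $[0,u_0]$ with $u_0>0$.

Case (A) bounds the cost, and case (B) proves infeasibility. In case (B) the weight $A_i$ has no deterministic lower bound, so we need the following estimate.

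**Lemma 4.6** *In case (B), for $u_i\le1-\eta$,*
$$P\big(A_i<cM(u_i)\big)\le Ce^{-c\Lambda u_i}+CT^{-c}.$$

**Proof.** Let $K\ge4$ be a constant chosen below. Put $\nu_j=TK^{-j}$ and $\tau_j=T-\lceil\nu_j\rceil$, and define $J$ by $\tau_J\le i<\tau_{J+1}$. Then $J=\Lambda u_i/\log K+O(1)$, and we may assume that $J$ exceeds a large constant.

Let $I$ be the set of integers in $[u_0J/3,u_0J/2]$. For $j\in I$, block $j$ consists of the reviews $t\in[\tau_j,\tau_j+\nu_j/2]$. Each of these has $\lambda_t\ge cu_i/(\Lambda\nu_j)$. Let $\chi_j$ be the fraction of them for which
$$X_{\tau_{j+1}}-X_t-\alpha_t\ge\sqrt{\nu_j}.$$
Lemmas 4.2(i), 4.2(ii) and 4.3, with Markov's inequality, give $E_{\tau_j}\chi_j\ge2c_1$ outside an event of probability $O(T^{-c})$. Here $c_1>0$ depends only on $\beta$. By Azuma's inequality, $\sum_{j\in I}\chi_j\ge c_1|I|$ except with probability $O(e^{-cJ}+T^{-c})$.

Call block $j$ *spoiled* if $X_i-X_{\tau_{j+1}}<-\sqrt{\nu_j}$. For $k\le J$, let $w_k$ be the negative part of $(X_{\min(\tau_{k+1},i)}-X_{\tau_k})/\sqrt{\nu_k}$. Since $X$ is a submartingale with bounded increments, $E_{\tau_k}e^{w_k}$ is bounded independently of $K$. Hence $\sum_kw_k\le C_1J$ except with probability $e^{-J}$, where $C_1$ does not depend on $K$. The number of spoiled blocks is then at most
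$$\sum_j\sum_{k>j}K^{-(k-j)/2}w_k\le\frac{C_1J}{\sqrt K-1}.$$
Choose $K$ so that this is at most $c_1|I|/2$.

Outside the exceptional events, the $\chi_j$ of the unspoiled blocks sum to at least $c_1|I|/2$. Each review that they count has $\hat x_{t,i}\ge0$, and so $U_{n_i}(\hat x_{t,i})\ge c$. Thus $A_i\ge cJu_i/\Lambda\ge cu_i^2\ge cM(u_i)$. ■

**Proposition 4.1** *In both cases,*
$$\liminf M_0\,\Lambda\,p(\pi)\ge\int_0^1\Big(\lambda\rho-\frac{a\lambda^2}{4M}\Big)du. \tag{4.9}$$

**Proof.** *Step 1: the left side of (4.6).* Consider reviews with $u_t\le1-\eta$ and $n\le n_t<2n$. Lemma 4.3 and the Cauchy–Schwarz inequality give $\sum_tE|\delta_{t-1}|\le Cn^{3/4}$ over these reviews. Summing over dyadic $n$ gives $\sum_t\lambda_tE|\delta_{t-1}|=O(T^{-c})$. Feasibility and (4.3) therefore imply
$$\Lambda\sum_t\lambda_tEg_t\le-\int_0^1\lambda\rho\,du+o(1).$$
It remains to show that $\liminf\Lambda\sum_iEQ_i\ge-\frac a4\int\lambda^2/M$.

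*Step 2: negligible terms.* If $u_i>1-\eta$, then $n_i/n_t\le e^{-\eta\Lambda}$ whenever $\lambda_t>0$. Lemmas 4.2(iii) and 4.3 give $E\Gamma_i=O(T^{-c})$. By (4.7), these periods contribute at least $-o(1/\Lambda)$.

For the other periods, let $\Omega_i=\{A_i\ge cM(u_i)\}$. In case (A) this event is certain. In case (B), $Q_0=0$, and we omit $i=0$. In both cases $\Gamma_i\le CM(u_i)$. By (4.7) and Lemma 4.6, the complements of the $\Omega_i$ contribute at least
$$-C\Lambda\int_0^1u^2e^{-c\Lambda u}\,du-o(1/\Lambda)=-o(1/\Lambda).$$

On $\Omega_i$ we can use (4.8). Note that $\lambda(u')\le C\sqrt{M(u)}$ for $u'\le u$. Minkowski's inequality and Lemma 4.2(iii) give
$$\|\Gamma_i\|_{L^4}\le C\sum_{t\le i}\lambda_t\Big[\Big(\frac{n_i}{n_t}\Big)^{1/8}+T^{-c}\Big]\le\frac{C\sqrt{M(u_i)}}{\Lambda}. \tag{4.10}$$
The last term of (4.8) thus also contributes $o(1/\Lambda)$.

*Step 3: local limits.* Let $u_i\to u\in(0,1-\eta)$, where $\lambda$ is continuous at $u$. We claim that
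$$A_i\to M(u)\ \text{ in }L^2,\qquad \Lambda^2n_iEB_i^2\to\lambda(u)^2E\,\Xi^2. \tag{4.11}$$

Suppose that $t<t'<i$, with $n_t/n_{t'}\to\infty$ and $n_{t'}/n_i\to\infty$. By Lemma 4.2, the pair $(\hat x_{t,i}/\sqrt{n_t},\ \hat x_{t',i}/\sqrt{n_{t'}})$ converges in law to two independent copies of $W_1-\zeta$. The corresponding values of $U_{n_i}$ therefore converge to independent copies of $\mathbf 1\{W_1>\zeta\}/(1-\beta)$, which has mean one. The pairs for which either ratio is below $e^{\sqrt\Lambda}$ have total weight $\sum\lambda_t\lambda_{t'}=o(1)$. Since $M_0+\sum_{t\le i}\lambda_t\to M(u)$, expanding the square proves the first limit.

For the second, write
$$\Lambda\sqrt{n_i}\,B_i=\sum_{t\le i}\frac{\lambda(u_t)}{n_t}\sqrt{n_i}\,V_{n_i}(\hat x_{t,i}).$$
As in (4.10), the terms with $n_t>Kn_i$ have total $L^2$ norm $O(K^{-1/8})+o(1)$. If $n_t/n_i\to s\in[1,K]$, then $\hat x_{t,i}/\sqrt{n_i}$ converges in law to $W_{s-1}-\zeta\sqrt s$, jointly for any two such reviews. By Lemma 4.1(i) and bounded convergence, the second moment of the remaining sum tends to $\lambda(u)^2E\,\Xi_K^2$. Letting $K\to\infty$ proves (4.11).

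*Step 4: summation.* By (4.10), the numbers $\Lambda^2n_iE[\mathbf 1_{\Omega_i}B_i^2/A_i]$ are uniformly bounded, and the variables $\Lambda^2n_iB_i^2$ are uniformly integrable. By (4.11), the upper limit of these numbers as $u_i\to u$ is at most $\lambda(u)^2E\,\Xi^2/M(u)$. Since $u_{i+1}-u_i\sim1/(\Lambda n_i)$, the reverse Fatou lemma and Lemma 4.5 give
$$\limsup\Lambda\sum_{u_i\le1-\eta}\kappa E\big[\mathbf 1_{\Omega_i}B_i^2/A_i\big]\le\frac a4\int_0^1\frac{\lambda^2}M\,du.\qquad ■$$

**Proof of Theorem 3.1.** *Lower bounds.* Suppose that $R$ is finite on $[u_1,1]$. On $[u_1,1-2\eta)$, choose $\lambda=M'=2M(\rho+R)_+/a$. By (3.5),
$$\lambda\rho-\frac{a\lambda^2}{4M}=-(MR)'$$
on this interval. Its contribution to (4.9) therefore tends to $M(u_1)R(u_1)$ as $\eta\to0$.

In case (A), take $\lambda=0$ on $[0,u_1)$. This gives $\liminf\Lambda p_T\ge R(u_1)$. Taking $u_1=0$ proves the lower bound in (i), and letting $u_1\downarrow u_*$ proves the first assertion of (ii).

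Suppose that $u_*>0$ and that feasible policies exist for infinitely many $T$. Use case (B) with $\lambda(u)=2u$ on $[0,u_1)$. Then (4.9) gives
$$0\ge\int_0^{u_1}\big(2u\rho(u)-a\big)\,du+u_1^2R(u_1).$$
The right side tends to $+\infty$ as $u_1\downarrow u_*$. This contradiction completes (ii).

*Upper bound.* Suppose that $R$ is finite on $[0,1]$. For small $\eta>0$, the solution $R_\eta$ of (3.5) with $\rho+\eta$ in place of $\rho$ is also finite, and $R_\eta(0)\to R(0)$ as $\eta\to0$. Put $k=2(\rho+\eta+R_\eta)_+/a$ on $[0,1]$, and $k(u)=k(1)$ for $u>1$. Then
$$\frac a4\int_u^1k^2=R_\eta(u),\qquad \frac a2k(u)-R_\eta(u)\ge\rho(u)+\eta .$$

Fix a large $K$ and let $\tau=T-\lfloor N/K\rfloor$. Use the rule (4.4) with $\theta_i=0$ for $i\ge\tau$, and for $i<\tau$ with
$$\theta_i=\frac{k(u_i)}{\Lambda\sqrt{n_i}}\,\Xi^{(i)},\qquad \Xi^{(i)}=\frac1{1-\beta}\sum_{j:\ n_i\le n_j\le Kn_i}\frac1{n_j}\,\phi\Big(\frac{X_i-X_j-\zeta\sqrt{n_j}}{\sqrt{n_i}}\Big). \tag{4.12}$$
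The sum may include negative $j$, with $n_j=T-j$. Such a term is averaged over an independent $X_j\sim\mathcal N(0,|j|)$, which represents a fictitious past. The variables $\Xi^{(i)}$ are bounded, so Lemma 4.4 applies with $\omega=C/\Lambda$.

Put $a_K=4\kappa E\,\Xi_K^2$, and take any sequence of reviews $t\le T-N$ with $u_t\to u$. We evaluate the two parts of (4.5).

The terms $\theta_iV_{n_i}$ are nonnegative, so we may keep only those with $n_i\ge n_t/K$. If $n_t/n_i\to s\in[1,K]$, Lemmas 4.1(i) and 4.2(i) give
$$E\big[\Xi^{(i)}\sqrt{n_i}\,V_{n_i}(x_{t,i})\big]\to\frac{E\big[\Xi_K\,\phi(W_{s-1}-\zeta\sqrt s)\big]}{1-\beta}.$$
Averaging over the fictitious past does not change this expectation, because $x_{t,i}$ does not depend on that past. Summation against $1/n_i$ becomes integration against $ds/s$. Hence
$$\liminf\ 2\kappa\Lambda\sum_{i=t}^{\tau-1}E\big[\theta_iV_{n_i}(x_{t,i})\big]\ge\frac{a_K}2k(u).$$

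Each term $\theta_i^2U_{n_i}$ is $O(1/(\Lambda^2n_i))$. Those with $n_t/n_i\le e^{\sqrt\Lambda}$ or $u_i>1$ therefore total $o(1/\Lambda)$. For the others, $\Xi^{(i)}$ depends only on increments after time $T-Kn_i$, which are negligible on the scale $\sqrt{n_t}$. By Lemma 4.2(i), $U_{n_i}(x_{t,i})$ is asymptotically independent of those increments and has limiting mean one. Expanding $(\Xi^{(i)})^2$ gives
$$\kappa\Lambda\sum_{i=t}^{\tau-1}E\big[\theta_i^2U_{n_i}(x_{t,i})\big]\to\frac{a_K}4\int_u^1k^2 .$$
The same calculation without $U_{n_i}$ gives $\Lambda p(\pi)\to(a_K/a)R_\eta(0)$.

By Lemma 4.5, $a_K\uparrow a$. So for $K$ large, independently of $u$,
$$\limsup\Lambda\big(r_t(\pi)-r_t^\circ\big)\le-\frac{a_K}a\Big(\frac a2k(u)-R_\eta(u)\Big)\le-\rho(u)-\frac\eta2 .$$
The sequence of reviews was arbitrary. By compactness of $[0,1]$ and continuity of $\rho$, all constraints hold for large $T$. Thus $\limsup\Lambda p_T\le R_\eta(0)$, and we let $\eta\to0$. ■

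**Proof of Proposition 3.1.** Now $\delta_i$ is deterministic, so we may take expectations before minimizing over it. This gives (4.8) for $EQ_i$, with $EA_i$, $EB_i$ and $E\Gamma_i$ in place of $A_i$, $B_i$ and $\Gamma_i$. For $u_i\le1-\eta$, Lemmas 4.1–4.3 give $EU_{n_i}(\hat x_{t,i})\ge c$. Hence $EA_i\ge cM(u_i)$, and no exceptional event is needed. The argument for (4.11) gives $\Lambda\sqrt{n_i}\,EB_i\to\lambda(u)E\,\Xi$. Thus (4.9) holds with $4\kappa(E\,\Xi)^2=a_0$ in place of $a$.

For the upper bound, define $R_\eta$ and $k$ with $a_0$, and replace $\Xi^{(i)}$ in (4.12) by the constant $E\,\Xi_K$. Both limits in the preceding proof then hold with $4\kappa(E\,\Xi_K)^2$ in place of $a_K$. Finally, $a_0<a$ because $\Xi$ is not constant. ■

**Proof of Theorem 3.2.** *Lower bound.* It suffices to consider feasible policies with bounded $p(\pi)$. For these, $h_t\le C/\sqrt{n_t}$ and $\sum_iE|\delta_i|^2\le C$.

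Fix $\lambda$. For each of its atoms $s$, choose reviews $t\in\mathcal T$ with $t/T\to s$ and $E|\delta_{t-1}|\to0$, and give them the mass of that atom. Take $M_0=1$. By (4.3) and (4.6),
$$p(\pi)\ge\int\varrho\,d\lambda+\sum_iEQ_i-o(1).$$
For small $\nu>0$, the periods with $n_i\le\nu T$ contribute at least $-C\sqrt\nu-o(1)$, by (4.7) and Lemma 4.2(iii). For the other periods, $A_i\ge1$ and $\sqrt T B_i$ is bounded. If $i/T\to t$, where $t$ is not an atom, then $(A_i,\sqrt TB_i)$ converges in law to $(\mathsf A_t,\mathsf B_t)$. By (4.8), these periods contribute at least $-\mathcal H(\lambda)-o(1)$. Let $\nu\to0$ and take the supremum over $\lambda$.

*Upper bound.* Fix $0<\eta'<\eta$ and a finite grid in $[0,\bar s]$. Among measures on the grid, $\int(\varrho+\eta')\,d\lambda-\mathcal H(\lambda)$ is continuous and is at most $\mathcal D(\varrho+\eta)-(\eta-\eta')|\lambda|$. It therefore has a maximizer $\lambda$, whose mass is bounded independently of the grid. Put $\vartheta=\mathsf B/\mathsf A$ and
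$$\Psi(s)=\kappa E\int_s^1\big(2\vartheta_tV_t^s-\vartheta_t^2U_t^s\big)\,dt .$$
We have $E(V_t^s)^2\le C(1-t)^{-1/2}$. By dominated convergence, $\Psi(s)$ is the derivative of $\mathcal H$ with respect to the mass at $s$. Optimality gives $\Psi\ge\varrho+\eta'$ on the grid, with equality on the support of $\lambda$. Consequently
$$\kappa E\int_0^1\vartheta_t^2\,dt=\int\Psi\,d\lambda-\mathcal H(\lambda)\le\mathcal D(\varrho+\eta').$$

The part of $\Psi$ that comes from $t>1-\nu$ is $O(\sqrt\nu)$, uniformly in $s$ and in the grid. On $t\le1-\nu$, the process $\vartheta$ is bounded independently of the grid, and $s\mapsto(U^s,V^s)$ is continuous in $L^1(dt\times dP)$. So the functions $\Psi$ are equicontinuous. Choose a fine grid and a small $\nu<1-\bar s$, and set $\vartheta_t=0$ for $t\ge1-\nu$. The resulting $\Psi$ is at least $\varrho+\eta'/2$ on all of $[0,\bar s]$.

Use the rule (4.4) with $\theta_i=\vartheta_{i/T}/\sqrt T$, where $W_s$ is replaced by $X_{\lfloor sT\rfloor}/\sqrt T$. Lemma 4.4 applies with constant $\omega$. Together with Lemmas 4.1(i) and 4.2(i) and bounded convergence, it gives $\limsup(r_t(\pi)-r_t^\circ)\le-\Psi(s)$ whenever $t/T\to s$. It also gives $\limsup p(\pi)\le\mathcal D(\varrho+\eta')$.

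The policy is therefore feasible for large $T$. The map $\eta'\mapsto\mathcal D(\varrho+\eta')$ is convex and finite on $(-\infty,\eta]$, and hence continuous at $0$. Letting $\eta'\to0$ completes the proof. ■

## 5 Computational results

We evaluate the constants for two standard single-product systems. Demand is uniform on $[0,1]$, and $\mathcal Z=[0,1]$. In both systems $\ell(S,\cdot)$ has a linear piece of nonzero slope, so Assumption 2.1(iii) holds.

**Example 5.1** Consider the perishable model with selling price $s$, purchase cost $w\in(0,s)$ and no salvage value. Then $\ell(z,\xi)=s(z-\xi)_+-(s-w)z$ and $S=1-w/s$. We find
$$H=s,\qquad v(S)=\frac{s^2S^3(4-3S)}{12},\qquad b=s^2S^2(1-S),\qquad \kappa=\frac{3sS(1-S)^2}{2(4-3S)}.$$

**Example 5.2** Consider the carry-over model with unit ordering cost $1$, holding cost $1$ and backlog cost $3$. Then $\ell(z,\xi)=z+4(\xi-z)_+$, and
$$S=\tfrac34,\qquad H=4,\qquad v(S)=\tfrac{13}{192},\qquad b=-\tfrac34,\qquad \kappa=\tfrac{27}{104}.$$
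Since $b<0$, the rule (4.12) raises the stock above $S$. It does so most when the cost incurred since recent reviews is close to the Value at Risk of those reviews.

The ratios $a/\kappa$ and $a_0/\kappa$ depend only on $\beta$. At $\beta=1/2$, formula (3.4) gives $a=16\kappa\log2$. The other values of $a/\kappa$ in Table 1 come from numerical quadrature.

| $\beta$ | $a/\kappa$ (adaptive orders) | $a_0/\kappa$ (fixed orders, perishable model) | $a/a_0$ |
|---|---|---|---|
| 0.50 | 11.1 | 10.2 | 1.09 |
| 0.80 | 39.4 | 31.4 | 1.26 |
| 0.90 | 75.7 | 49.3 | 1.54 |
| 0.95 | 134.6 | 68.1 | 1.98 |

Table 1: Constants in the largest sustainable reduction of risk.

## 6 Conclusion

For nondegenerate inventory systems with i.i.d. demand and linear ordering costs, we have determined the long-horizon cost of period-by-period expected CVaR limits in two regimes. If the reviews stop at a fixed fraction of the horizon, constant reductions are possible, and under a Slater-type condition a Brownian dual problem gives their cost. If the reviews continue until $N$ periods remain, with $N\to\infty$ and $N\le T^\gamma$, the cost of protection compounds according to a Riccati equation. The sustainable reduction is then asymptotically $a/\log(T/N)$.

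The results are asymptotic, and we give no rates of convergence. Since $\log(T/N)$ grows slowly and the constants in Table 1 are large, Theorem 3.2 is likely to be the better guide when $T/N$ is moderate. Dependent demands, lead times, fixed ordering costs and the VaR version of the constraints in [15] are not covered here.
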